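# Online Anomaly Detection without Labels against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector is trained on nominal data and then monitors a stream in which an adversary places anomalies among fresh nominal points. It must decide on each point immediately, it is never told which points were anomalous, and the adversary sees its past decisions. We ask when it can keep its false alarm rate near a level $\alpha$ and still catch almost as many anomalies as the best level-$\alpha$ set in a class $\mathcal C$. We show that this is possible at every level exactly when $\mathcal C$ has finite VC dimension $d$. The Littlestone dimension plays no role. Over $T$ rounds the optimal excess error is of order $\sqrt{d/T}$, and it is attained with two constrained empirical risk minimizations per round. A second detector comes within a factor $\sqrt{\log T}$ of this rate using only $O(T)$ training points. When the anomalies lie in a member of $\mathcal C$ of nominal probability zero, the expected total number of errors can be reduced to $O(d\log T)$.

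## 1 Introduction

Detectors of fraud, intrusion and abuse face three difficulties together. Decisions must be made as the data arrive, ground truth is unavailable, and the anomalies are produced by someone who reacts to the detector. To our knowledge, every existing detection guarantee for general VC classes omits at least one of these. This paper determines when all three can be handled.

The problem is as follows. We are given a class $\mathcal C$ of subsets of a space $\mathcal X$, a level $\alpha\in[0,1]$ and a horizon $T\ge2$. The detector receives $2n$ independent training points from an unknown *nominal* distribution $P$. In round $t$ an adversary chooses $Y_t\in\{0,1\}$, and then

$$X_t\ \text{is drawn afresh from } P \text{ if } Y_t=0,\qquad X_t\ \text{is chosen by the adversary if } Y_t=1 .$$

The detector sees $X_t$ and outputs $A_t\in\{0,1\}$, where $1$ is an alarm. It never sees $Y_t$. An *adaptive* adversary knows $P$, the detector's code, and all earlier points and alarms. It does not see the training sample or the detector's coins. An *oblivious* adversary does not see the alarms either.

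Let $\mathrm{FA}_t$ be the probability, conditional on the training sample and everything before round $t$, that a fresh draw from $P$ would raise an alarm in round $t$. Let

$$\mathrm{Reg}:=\max_{C\in\mathcal C:\,P(C)\le\alpha}\ \sum_{t=1}^T Y_t\mathbf 1_C(X_t)-\sum_{t=1}^T Y_tA_t .$$

The benchmark is chosen in hindsight, with knowledge of $P$ and of all the labels. A detector has *excess* at most $\Delta$ if, for every $P$ and every adversary of the stated kind,

$$\max_{t\le T}\ \mathbb E(\mathrm{FA}_t-\alpha)_+\le\Delta\qquad\text{and}\qquad \mathbb E\,\mathrm{Reg}\le T\Delta .$$

The obvious approach, refitting a member of $\mathcal C$ in every round, fails. Let $\mathcal C$ consist of the open halfplanes bounded by lines through the origin, and let $P$ be concentrated at the origin. The normals of the halfplanes that contain all earlier anomalies form an open arc. The adversary takes a unit vector $u$ orthogonal to the midpoint of this arc and presents $u$ or $-u$ at random. Any member of $\mathcal C$ chosen beforehand misses with probability at least $1/2$, yet in the end one halfplane contains every anomaly. A successful detector must therefore raise alarms on larger sets. The difficulty is to enlarge them, for an arbitrary class and an unknown $P$, without causing false alarms.

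Our results are the following.

- Every class of VC dimension $d$ admits excess $O(\sqrt{d/T})$ against adaptive adversaries, given $O(T^{3/2})$ training points. The detector is efficient given an optimization oracle (Theorem 1).
- With $n=T$, excess $O(\sqrt{d\log T/T})$ is attainable (Theorem 2).
- If the anomalies lie in a $P$-null member of $\mathcal C$, then $O(T\log T)$ training points bring the expected number of misses and false alarms down to $O(d\log T)$ (Theorem 3).
- The rate $\sqrt{d/T}$ is optimal, and finite VC dimension is necessary (Theorem 4).

The proofs use training points as *decoys*. A point that the best current sets disagree about raises an alarm. If instead it is added to the decoys, it increases a bounded potential. Hence few nominal points can be of this kind. We then bound how much the alarms reveal about the decoys.

## 2 Related Work

Blanchard, Lee and Scott (2010) showed that a nominal sample and an unlabeled test sample suffice to compete with the best level-$\alpha$ set in a VC class. They, and Sanderson and Scott (2014) in the multiclass case, evaluate a classifier on the unobserved class by subtracting the contribution of the observed classes from its behavior on unlabeled data. Proposition 5 uses this subtraction. Marandon et al. (2024) control false discoveries by mixing nominal points into the test sample. These methods take the test data as a batch, and their detection guarantees concern randomly drawn anomalies. Goldwasser et al. (2020) allow arbitrary test points in selective classification, but also need the batch.

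In adversarial online classification, learnability requires finite Littlestone dimension (Littlestone, 1988). This can be relaxed to finite VC dimension if all points are iid (Wu and Szpankowski, 2026; Buzaglo and Hazan, 2026) or smoothly distributed (Haghtalab et al., 2022; Blanchard, Shetty and Rakhlin, 2026). Our anomalies satisfy no such condition.

The closest model is that of Goel et al. (2023), where arbitrary points are injected into an iid stream and the learner may abstain. For known $P$ they obtain $O(d^2\log T)$ errors, using a potential based on shattering probabilities. Edelman and Goel (2026) and Yu and Blanchard (2026) study unknown $P$. In that model a label consistent with the class is revealed after every round. Here there are no labels and, except in Theorem 3, no realizability assumption.

If the level-$\alpha$ sets can be covered by a few slightly larger sets, an experts algorithm can be run over the cover. Such covers exist for halfspaces, but their size is not bounded in terms of the VC dimension (Braverman et al., 2021).

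Several ingredients come from elsewhere. Randomly signed synthetic points appear in Rakhlin, Shamir and Sridharan (2012) and Haghtalab et al. (2022), where they stand in for the adversary's points. Averaging over prefixes of a sample is an online-to-batch device (Littlestone, 1989; Aden-Ali et al., 2023). Proposition 4 is a version of the principle that subsampling limits information leakage (Blanc, 2023), proved by the leave-one-out method of Feldman and Steinke (2018).

## 3 VC and Information Bounds

To avoid measurability questions, $\mathcal C$ is a countable class of measurable sets containing $\emptyset$. Except in Theorem 4, its VC dimension satisfies $1\le d<\infty$. Logarithms are natural, and $c$ denotes a universal constant that may change between occurrences.

We use three standard facts about a countable class of VC dimension $d$ (Devroye and Lugosi, 2001; Blumer et al., 1989). Let $\xi_1,\xi_2,\dots$ be iid from $P$.

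**(F1)** The class has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ if $m\ge d$. For any $s_1,\dots,s_m$ and independent uniform signs $\sigma_i$, we have $\mathbb E\max_C\sum_i\sigma_i\mathbf 1_C(s_i)\le c\sqrt{dm}$.

**(F2)** The deviation $W_\ell:=\sup_C|\sum_{i\le \ell}(\mathbf 1_C(\xi_i)-P(C))|$ has mean at most $c\sqrt{d\ell}$ and variance at most $\ell$. It is at most $c\sqrt{\ell(d+\log \ell)}$ with probability at least $1-1/\ell$. Since $W_\ell$ is a nonnegative submartingale, Doob's inequality gives $\mathbb E\max_{\ell\le T}W_\ell\le c\sqrt{dT}$.

**(F3)** The supremum of $P(C)$ over the sets containing none of $\xi_1,\dots,\xi_n$ has mean at most $cd\log(n+1)/n$.

We also use a consequence of the Donsker–Varadhan formula, as in Xu and Raginsky (2017). Here $I$ denotes mutual information.

**(F4)** If $F$ is bounded, $Z$ takes finitely many values, and $\mathbb E e^{F(B,z)}\le e^u$ for each fixed $z$, then $\mathbb EF(B,Z)\le u+I(B;Z)$.

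## 4 Alarms from Decoys

Fix a nonempty countable class $\mathcal D$. This section constructs a rule that raises almost as many alarms as any member of $\mathcal D$ on every sequence, while its false alarm rate is not much above $\sup_{C\in\mathcal D}P(C)$.

### 4.1 Two Potentials

For a finite sequence $z$ of points, let $N_z(C)$ be the number of its entries in $C$, and let $N_z^*:=\max_{C\in\mathcal D}N_z(C)$. Write $zx$ for $z$ followed by $x$. Below, $z$ is the history of the stream and $s$ is a sequence of at most $m$ decoys.

**Definition 1.** Given a function $\Phi(s,z)$, put $h(s,z,x):=\Phi(s,zx)-\Phi(s,z)$. We call $\Phi$ an *$(R,D,\kappa)$-potential* if there is a function $\tau(s,z,x)\in[0,1]$ such that the following hold.

**(A)** $N_z^*\le\Phi(s,z)\le N^*_z+R$ and $0\le h\le1$.

**(B)** For each $(s,z)$ there is a convex combination $f$ of indicators of members of $\mathcal D$ with $h(s,z,x)\le\kappa\,(f(x)+\tau(s,z,x))$ for all $x$.

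**(C)** For all $z$ and all $s$ of length $m$, $\ \sum_{j=0}^{m-1}\tau(s_{1:j},z,s_{j+1})\le D$.

The increment $h$ will be the alarm probability. The term $\tau$ measures how far it goes beyond a mixture of members of $\mathcal D$.

**Proposition 1.** *If $\mathcal D$ has VC dimension at most $d$, then*

$$\Phi(s,z):=\mathbb E_\sigma\max_{C\in\mathcal D}\Big[N_z(C)+\sum_i\sigma_i\mathbf 1_C(s_i)\Big]\tag{1}$$

*is an $(R,2R,1)$-potential with $R=c\sqrt{dm}$.*

*Proof.* Fixing a set that attains $N_z^*$ gives $\Phi\ge N_z^*$. Maximizing the two terms separately and using (F1) gives $\Phi\le N_z^*+R$.

For fixed signs, call the maximizers in (1) *leaders*. Let $U^+$ be their union and $U^-$ their intersection. All scores are integers. So adding $\mathbf 1_C(x)$ to the score of each $C$ raises the maximum by $\mathbf 1_{U^+}(x)$, and subtracting it lowers the maximum by $\mathbf 1_{U^-}(x)$. With $\tau:=\Pr_\sigma(x\in U^+\setminus U^-)$, this gives

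$$h(s,z,x)=\Pr\nolimits_\sigma(x\in U^+),\qquad \Phi(sx,z)-\Phi(s,z)=\tfrac12\tau(s,z,x).$$

The first identity completes (A). It also gives (B), with $f$ the average over $\sigma$ of the indicator of one leader. Summing the second identity along $s$ and applying (A) gives (C). ∎

The second potential has a much smaller $D$. Partition $\mathcal D$ into *cells* $Q$ according to the trace on $s$. For $0<\lambda\le1$ define

$$w(Q):=\exp\Big(\lambda\max_{C\in Q}N_z(C)\Big),\qquad \Phi(s,z):=\frac1\lambda\log\sum_Qw(Q).\tag{2}$$

**Proposition 2.** *If $\mathcal D$ has at most $e^L$ traces on any $m$ points, then (2) is an $(L/\lambda,\,2L,\,1+\lambda)$-potential.*

*Proof.* The largest weight is $e^{\lambda N_z^*}$ and there are at most $e^L$ cells, which gives the bounds on $\Phi$.

Define leaders within each cell, with union $U_Q^+$ and intersection $U_Q^-$. Draw $Q$ with probability proportional to $w(Q)$, and set $u:=\Pr(x\in U^+_Q)$ and $\tau:=\Pr(x\in U_Q^+\setminus U_Q^-)$. Appending $x$ to $z$ multiplies $w(Q)$ by $e^\lambda$ if $x\in U_Q^+$ and leaves it unchanged otherwise. Therefore

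$$h=\lambda^{-1}\log\big(1+(e^\lambda-1)u\big)\in[0,1],\qquad h\le(1+\lambda)u .$$

This proves (A). It also proves (B), with $f$ the expected indicator of one leader of $Q$.

Appending $x$ to $s$ splits each cell into at most two parts. A part containing a leader keeps the weight $w(Q)$, and if $x\in U_Q^+\setminus U_Q^-$ then both parts contain leaders. Hence

$$\lambda\big(\Phi(sx,z)-\Phi(s,z)\big)\ge\log(1+\tau)\ge\tau/2 .$$

Summing along $s$ gives (C). ∎

### 4.2 The Alarm Rule

The first $n$ training points form the *calibration sample*, which will be used to choose $\mathcal D$. From the other $n$, form $K$ blocks $B=(B_1,\dots,B_K)$ of $m$ decoys each, where $Km\le n$. Given an $(R,D,\kappa)$-potential, define in round $t$

$$\bar h_b(x):=\frac1m\sum_{j=0}^{m-1}h(B_{b,1:j},X_{1:t-1},x).$$

Using fresh coins, the detector raises an alarm with probability $g_t(X_t)$, where

$$g_t:=\frac1K\sum_b\bar h_b\quad(\textit{plain rule})\qquad\text{or}\qquad g_t:=\frac{1+\sum_b\bar h_b}{K+2}\quad(\textit{padded rule}).$$

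The two rules differ by at most $1/K$. Set $\gamma:=0$ for the plain rule and $\gamma:=1/K$ for the padded rule. For each fixed prefix of a block, the increments $h$ telescope over $t$. By (A), on every sequence,

$$\sum_{t=1}^Tg_t(X_t)\ \ge\ N^*_{X_{1:T}}-R-\gamma T.\tag{3}$$

### 4.3 False Alarms under Adaptivity

We may suppose that nominal rounds consume, in order, an iid sequence $\xi_1,\dots,\xi_T$ drawn in advance and hidden until used. Let $\omega$ collect all randomness except $B$ and the alarm coins. It includes the calibration sample, the $\xi_i$ and the adversary's coins. Then $B$ is independent of $\omega$, and $(Y_t,X_t)$ is a function of $\omega$ and $A_{1:t-1}$. Define the *leakage*

$$J:=I(B;X_{1:T}\mid\omega)\ \le\ I(B;A_{1:T}\mid\omega).\tag{4}$$

For an oblivious adversary $J=0$.

**Proposition 3.** *Let $a:=\sup_{C\in\mathcal D}P(C)$. For each $t$ there is a random variable $V_t\ge0$ with*

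$$\mathrm{FA}_t\le\kappa(a+V_t)+\gamma,\qquad \mathbb EV_t\le\frac{2D}m+\frac{2J}{Km}.$$

*Proof.* Condition on $\omega$, which fixes $\mathcal D$. For a fixed history $z$ put

$$\tau_{bj}:=\tau(B_{b,1:j},z,B_{b,j+1}),\qquad \bar\tau_{bj}:=\int\tau(B_{b,1:j},z,x)\,dP(x),$$

and let $V(B,z):=\frac1{Km}\sum_{b,j}\bar\tau_{bj}$. Integrating (B) gives the first claim with $V_t:=V(B,X_{1:t-1})$.

Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\mathbb E[e^{-\tau_{bj}}\mid B_{b,1:j}]\le e^{-\bar\tau_{bj}/2}$. Iterating over $j$ yields

$$\mathbb E\exp\sum_j\big(\bar\tau_{bj}/2-\tau_{bj}\big)\le1 .$$

By (C), $\mathbb E\exp(\sum_j\bar\tau_{bj}/2)\le e^D$. The blocks are independent, so $\mathbb E\exp(KmV(B,z)/2)\le e^{KD}$ for every fixed $z$. Given $\omega$, the history takes finitely many values. Applying (F4) and averaging over $\omega$ gives $\frac{Km}2\mathbb EV_t\le KD+J$. ∎

Each alarm is one bit, so trivially $J\le T\log 2$. Padding gives a much better bound.

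**Proposition 4.** *For the padded rule and every adaptive adversary, $J\le2T/K$.*

*Proof.* Condition on $\omega$, and let $B_{-b}$ denote all blocks except $B_b$. By independence of the blocks and the chain rule,

$$I(B;A_{1:T})\le\sum_bI(B_b;A_{1:T}\mid B_{-b})=\sum_t\sum_bI(B_b;A_t\mid B_{-b},A_{1:t-1}).$$

Fix $t$. Write $g=g_t(X_t)$ and $p_b=\bar h_b(X_t)$, and put

$$r_b:=\frac{1+\sum_{b'\ne b}p_{b'}}{K+1}.$$

This is a function of $(B_{-b},A_{1:t-1})$. So the $(t,b)$ term is at most the expected Kullback–Leibler divergence of $\mathrm{Ber}(g)$ from $\mathrm{Ber}(r_b)$. That divergence is at most $(g-r_b)^2/(r_b(1-r_b))$.

We have $g-r_b=(p_b-g)/(K+1)$. The numerator of $r_b$ is at least $1\ge p_b$, so $r_b\ge g/2$. Symmetrically, $1-r_b\ge(1-g)/2$. Since either $r_b\ge g$ or $1-r_b\ge1-g$, it follows that $r_b(1-r_b)\ge g(1-g)/2$.

Finally, the numbers $0,1,p_1,\dots,p_K$ lie in $[0,1]$ and have mean $g$, so $\sum_b(p_b-g)^2\le(K+2)g(1-g)$. Round $t$ therefore contributes at most $2(K+2)/(K+1)^2\le2/K$. ∎

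## 5 Anomaly Detection

### 5.1 Arbitrary Anomalies

Inequality (3) counts all alarms, whereas regret counts only those on anomalies. To pass between them, we compare the detector with a set of nearly the same nominal mass, so that the nominal rounds cancel. A set of mass below $\alpha$ is first brought up to that level by randomization.

The detector attaches to every training and test point an independent uniform *tag* $v\in[0,1)$. We keep the symbol $P$ for the law of a tagged nominal point. Tags of decoys belong to $B$, and all other tags belong to $\omega$. For $C\in\mathcal C$ and $\rho\in\{0,1/T,\dots,1\}$ let

$$C_\rho:=\{(x,v):x\in C\text{ or }v<\rho\}.$$

Tagging multiplies the number of traces on $m$ points by at most $m+1$. By (F1), the sets $C_\rho$ have at most $(m+1)^{d+1}$ traces and VC dimension $O(d)$.

Let $\widehat P$ be the empirical distribution of the calibration sample. Take $\epsilon_n:=c\sqrt{(d+\log n)/n}$, with $c\ge1$ large enough that, by (F2), the event

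$$G:=\Big\{\sup_{C,\rho}|\widehat P(C_\rho)-P(C_\rho)|\le\epsilon_n\Big\}$$

has probability at least $1-1/n$. The detector runs the rule of Section 4.2 on the tagged stream with

$$\mathcal D:=\{C_\rho:\widehat P(C_\rho)\le\alpha+\epsilon_n\}.$$

**Proposition 5.** *Suppose this detector uses an $(R,D,\kappa)$-potential with $1\le\kappa\le2$. Then $\max_t\mathbb E(\mathrm{FA}_t-\alpha)_+$ and $\mathbb E\,\mathrm{Reg}/T$ are both at most*

$$c\left(\frac RT+(\kappa-1)+\frac Dm+\frac J{Km}+\gamma+\epsilon_n+\sqrt{\frac dT}\right).$$

This proposition and the theorems below are proved in the appendix. The two potentials give two detectors.

**Theorem 1.** *With potential (1), the detector can be tuned to have*

*(a) excess $O(\sqrt{d/T})$ against adaptive adversaries, if $n\ge2T^{3/2}$;*

*(b) excess $O(\sqrt{d/T}+\sqrt{(d+\log n)/n})$ against oblivious adversaries, for every $n$.*

**Theorem 2.** *With potential (2), the detector can be tuned, for every $n$, to have excess*

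$$O\left(\frac{\sqrt{dT\log T}}{\min\{n,T\}}\right)$$

*against adaptive adversaries.*

Thus a training sample comparable in size to the stream gives the usual iid rate, up to $\sqrt{\log T}$. The excess still vanishes on streams of length nearly $n^2/d$.

### 5.2 Separated Anomalies

A much faster rate holds under the following condition.

**(S)** Almost surely, some $C\in\mathcal C$ with $P(C)=0$ contains every anomaly.

The set may depend on the whole interaction.

**Theorem 3.** *If $n\ge16T\log T$, there is a detector such that, for every $P$ and every adaptive adversary satisfying (S),*

$$\mathbb E\sum_{t=1}^T\mathbf 1\{A_t\ne Y_t\}=O(d\log T).$$

Padding would cost too much here. Instead, we use the fact that the adversary already knows $Y_t$, so the pattern of errors is its only source of information about the decoys.

### 5.3 A Lower Bound

**Theorem 4.** *Suppose $\mathcal C$ shatters $2k$ points, where $1\le k\le T$, and let $\alpha=1/2$. Every detector has excess at least $\frac18\sqrt{k/T}$, even if it knows $P$ and the adversary is oblivious.*

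For $2\le d\le T$ this matches Theorem 1(a) up to a constant, for every class of VC dimension $d$. If $d=\infty$, we may take $k=T$. This gives the characterization.

**Corollary 1.** *Excess tending to zero as $T\to\infty$ is attainable at every level $\alpha$, with sufficiently many training points, if and only if $\mathcal C$ has finite VC dimension. This holds for both oblivious and adaptive adversaries.*

## 6 Implementation

The expectation in (1) need not be computed. The padded rule can be run as follows in round $t$.

1. Choose uniformly among the $K$ blocks and the two fixed answers "alarm" and "no alarm". If a fixed answer is chosen, output it.
2. Otherwise take the first $j$ decoys of the chosen block, with $j$ uniform on $\{0,\dots,m-1\}$. Give them independent random weights $\pm1$, and give every earlier stream point weight $1$.
3. Compute the largest total weight of a member of $\mathcal D$. Compute it again with $X_t$ added at weight $1$.
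4. Raise an alarm if the value increased.

This takes two maximizations over $\mathcal D$ per round. For each value of $\rho$, such a maximization is an empirical risk minimization over $\mathcal C$ with a cap on the number of calibration points covered. Potential (2) sums over as many as $(m+1)^{d+1}$ cells, and we make no efficiency claim for it.

## 7 Conclusion

When nominal data are iid, finite VC dimension is necessary and sufficient for detecting adaptively chosen anomalies online and without labels. The optimal excess is of order $\sqrt{d/T}$.

Two questions remain. Our guarantees require the decoys to be hidden from the adversary, and we do not know whether this is necessary. We also do not know whether the term $\sqrt{dT}/n$ in Theorem 2 is needed when $n$ is much smaller than $T$.

## Appendix

### A Proof of Proposition 5

On $G$ we have $a\le\alpha+2\epsilon_n$, so $\mathbb E(a-\alpha)_+\le2\epsilon_n+1/n$. Proposition 3 gives

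$$(\mathrm{FA}_t-\alpha)_+\le(\kappa-1)+2(a-\alpha)_++2V_t+\gamma .$$

Hence, for every $t$,

$$\mathbb E(\mathrm{FA}_t-\alpha)_+\le\delta:=(\kappa-1)+4\epsilon_n+\frac2n+\frac{4D}m+\frac{4J}{Km}+\gamma .$$

This proves the first claim.

Let $T_0:=\sum_t(1-Y_t)$ be the number of nominal rounds. Since $Y_t$ is chosen before the fresh nominal point is seen,

$$\mathbb E\sum_t(1-Y_t)A_t=\mathbb E\sum_t(1-Y_t)\mathrm{FA}_t\le\alpha\,\mathbb ET_0+T\delta.\tag{5}$$

Let $C$ attain the maximum in the definition of $\mathrm{Reg}$, and write $\mathrm{OPT}:=\sum_tY_t\mathbf 1_C(X_t)$. As $\rho$ increases, $P(C_\rho)$ goes from $P(C)\le\alpha$ to $1$ in steps of at most $1/T$. So some $\rho$ satisfies $\alpha-1/T\le P(C_\rho)\le\alpha$. On $G$, this $C_\rho$ belongs to $\mathcal D$.

Let $W:=\max_{\ell\le T}W_\ell$, with $W_\ell$ as in (F2) for the tagged class and the tagged nominal sequence. The set $C_\rho$ contains at least $\mathrm{OPT}$ anomalies and at least $\alpha T_0-1-W$ nominal points of the stream. On $G$, therefore,

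$$N^*_{X_{1:T}}\ge\mathrm{OPT}+\alpha T_0-1-W .$$

Off $G$, we use $\mathrm{OPT}+\alpha T_0\le T$. Taking expectations in (3) now gives

$$\mathbb E\sum_tA_t\ge\mathbb E\,\mathrm{OPT}+\alpha\,\mathbb ET_0-1-c\sqrt{dT}-\frac Tn-R-\gamma T .$$

When (5) is subtracted, the terms $\alpha\,\mathbb ET_0$ cancel, leaving

$$\mathbb E\,\mathrm{Reg}\le T\delta+R+\gamma T+c\sqrt{dT}+1+\frac Tn .\qquad∎$$

### B Proof of Theorem 1

By Proposition 1, $\kappa=1$ and $R,D\le c\sqrt{dm}$.

For (a), use the padded rule with $m=T$ and $K=\lceil\sqrt T\rceil$, so that $Km\le n$. Then $R/T$ and $D/m$ are $O(\sqrt{d/T})$, and $\gamma\le T^{-1/2}$. Proposition 4 gives $J/(Km)\le2/T$. Since $n\ge 2T^{3/2}$, also $\epsilon_n=O(\sqrt{d/T})$.

For (b), use the plain rule with $K=1$ and $m=\min\{n,T\}$. Then $J=\gamma=0$, $R/T\le c\sqrt{d/T}$ and $D/m\le c\sqrt{d/m}$.

In both cases Proposition 5 gives the result. ∎

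### C Proof of Theorem 2

By discarding training points, assume $n\le T$. Let $L:=(d+1)\log(T+1)$ and $\Delta:=\sqrt{LT}/n$. Every detector has excess at most $1$, so we may assume $\Delta\le1/2$. Use the padded rule with

$$\lambda=\sqrt{L/T},\qquad K=\lceil1/\lambda\rceil,\qquad m=\lfloor n/K\rfloor .$$

Then $\lambda\le\Delta\le1/2$ and $K\le2\sqrt{T/L}\le n$, so $Km\ge n/2$. Propositions 2 and 4 give

$$\frac RT=\kappa-1=\lambda,\qquad\gamma\le\lambda,\qquad\frac Dm\le\frac{4LK}n\le8\Delta,\qquad\frac J{Km}\le\frac{4T}{Kn}\le4\Delta .$$

Also $\epsilon_n\le c\sqrt{L/n}\le c\Delta$ and $\sqrt{d/T}\le\Delta$. Proposition 5 completes the proof. ∎

### D Proof of Theorem 3

By discarding training points, assume $n=\lceil16T\log T\rceil$. Use no tags, and let $\mathcal D$ consist of the members of $\mathcal C$ that contain no calibration point. Put $L:=d\log(n+1)$. By (F3), $\mathbb Ea\le cL/n$. Since $\mathcal C$ is countable, almost surely all of its $P$-null members belong to $\mathcal D$.

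Run the plain rule with $K=1$, $m=n$ and potential (2) at $\lambda=1$. Then $(R,D,\kappa)=(L,2L,2)$. Let $F$ and $M$ be the expected numbers of false alarms and misses, and let $\mathcal E:=F+M$.

The expected number of alarms is $\mathbb E\sum_tY_t-M+F$. By (S) and (3), it is at least $\mathbb E\sum_tY_t-L$. Hence $M\le F+L$. Proposition 3 gives $F\le2T(\mathbb Ea+4L/n+2J/n)$. Since $T\le n$, these inequalities imply

$$\mathcal E\le cL+\frac{8TJ}n.\tag{6}$$

It remains to bound $J$. Let $q_t:=\Pr(A_t\ne Y_t)$, and let $H$ denote entropy. Because $Y_t$ is a function of $(\omega,A_{1:t-1})$,

$$H(A_t\mid\omega,A_{1:t-1})\le H(\mathrm{Ber}(q_t))\le q_t\log T+\log(1+1/T).$$

The last expression is the cross-entropy of $\mathrm{Ber}(q_t)$ relative to $\mathrm{Ber}(1/(T+1))$. Summing over $t$ and using (4) gives $J\le\mathcal E\log T+1$.

Since $8T\log T/n\le1/2$, inequality (6) becomes $\mathcal E\le cL+\mathcal E/2$. Thus $\mathcal E=O(L)=O(d\log T)$. ∎

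### E Proof of Theorem 4

Group the shattered points into $k$ pairs and let $P$ be uniform on all $2k$ of them. The adversary sets every $Y_t=1$ and draws the $X_t$ independently from $P$. A detector with excess at most $\Delta$ then satisfies

$$\mathbb E\sum_tA_t=\sum_t\mathbb E\,\mathrm{FA}_t\le T/2+T\Delta .$$

Let $S_i$ be the difference between the counts of the two points in pair $i$. Some $C\in\mathcal C$ contains exactly one point of each pair, namely a more frequent one. It has $P(C)=1/2$ and contains $T/2+\frac12\sum_i|S_i|$ anomalies.

Each $S_i$ is a sum of $T$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/k$. With $\nu:=T/k\ge1$, we have $\mathbb ES_i^2=\nu$ and $\mathbb ES_i^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives

$$\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge\frac{\sqrt\nu}2 .$$

Therefore $T\Delta\ge\mathbb E\,\mathrm{Reg}\ge\frac14\sqrt{kT}-T\Delta$, which is the claim. ∎
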